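\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\title{The sharp sampling cost of reproducing a known-scale experiment in the shifted exponential and normal models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} Sequential designs for a location parameter with an unknown scale are judged against a benchmark that knows the scale and takes $n^*$ observations. This paper determines how many observations are needed to reproduce the entire distribution of the benchmark estimator, to within total variation $\varepsilon$ at every parameter value. Put $p=1$ for the shifted exponential model, $p=2$ for the normal model, and $\ell=\log[1/\{\varepsilon(1+n^*)\}]$. As $\varepsilon\to0$, uniformly over the scales with $\ell\ge1$, the least expected sample size, in the worst case over the location, is
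\[
\frac{p\ell}{\log(1+p\ell/n^*)}+o\{\log(1/\varepsilon)\}.
\]
The lower bound covers all sequential procedures. One randomized four-stage procedure attains it at all these scales at once, and its error distribution is exactly free of the parameters. Thus an unknown scale costs $(p/2+o(1))\log(1/\varepsilon)$ extra observations in the worst case, whereas Stein's method needs a pilot sample of order $1/\varepsilon$. For two shifted exponential populations we obtain a test of exact level whose power curve is scale-free and within $\varepsilon$ of the benchmark curve. The constant $1/2$ is optimal for this problem too.

\section{Introduction}\label{sec1}
Studies of guarantee times, minimum waiting periods and treatment means are usually planned around a required precision. The number $n^*$ of observations that delivers this precision depends on a scale parameter, which is rarely known in advance. No fixed sample size removes the difficulty: Dantzig (1940) showed that a fixed-sample test for a normal mean cannot have a nontrivial power function that is free of the variance. Stein (1945) obtained such a power function by sampling in two stages, and Ghurye (1958) carried the method over to the shifted exponential model. Much of the subsequent literature tries to match the known-scale procedure more closely, with fewer extra observations and fewer sampling operations. See Chow and Robbins (1965), Woodroofe (1977), Hall (1981) and Hu (2020), and the book of Mukhopadhyay and de Silva (2009).

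The cost of an unknown scale has been studied for one criterion at a time. Simons (1968) proved that a fixed number of extra observations restores one prescribed coverage probability at every variance. Woodroofe (1986) studied asymptotic optimality for such an interval. Holm (1995) and Takada (2006) combined a guaranteed confidence level with second-order efficiency in three stages. For a single testing problem, first-order optimal sample sizes go back to Chernoff (1959), and Degenne and Serr\'e (2026) give a general treatment. These results do not give the cost of recovering the known-scale experiment itself, with all its confidence levels, power curves and risk functions together. That is a comparison of experiments by additional observations, in the spirit of Le Cam (1974).

Our starting point is the recent paper of Rajput and Joshi (2026) on minimum-risk testing for two shifted exponential locations. The critical value, the power curve and the risk of their known-scale test are all free of the scales. It is therefore meaningful to ask for the same performance when the scales are unknown. Their double sequential rule is designed to deliver it asymptotically. However, their loss function is sensitive to exponentially small probabilities, so the benchmark has to be reproduced far more accurately than the usual expansions in $1/n^*$ can certify. We determine the cost of such accuracy. The contributions are as follows.
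\begin{enumerate}
\item For the shifted exponential and normal models, we construct a randomized four-stage estimator whose error law is exactly parameter-free and within $\varepsilon$ of the known-scale law. Its expected excess over $n^*$ is $O(\log(1/\varepsilon))$, uniformly in the scale (Theorem \ref{thm1}).
\item We prove a lower bound for all sequential procedures. It matches the upper bound to within $o\{\log(1/\varepsilon)\}$ at every scale with $1+n^*\le1/(e\varepsilon)$, in the worst case over the location (Theorem \ref{thm2} and Corollary \ref{cor1}).
\item For the two-sample exponential problem, we obtain a test of exact level that reproduces the benchmark power curve to within $\varepsilon$. Its worst-case excess sample size is asymptotically the least possible, even under adaptive allocation (Theorem \ref{thm3}).
\end{enumerate}

Section \ref{sec2} gives an example and Section \ref{sec3} formulates the problem. Section \ref{sec4} contains the sampling strategy and the main theorems. Section \ref{sec5} treats two-sample testing, and Section \ref{sec6} concludes. The proofs are in the Appendix.

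\section{A Motivating Example on Precipitation Episodes}\label{sec2}
Rajput and Joshi (2026) compare the minimum times between heavy precipitation episodes at Seattle and Portland. In their first design, the known-scale sample sizes are $46.22$ and $55.67$. Suppose that each location estimator must have its known-scale distribution to within $\varepsilon=10^{-6}$, whatever the scales are.

The two-stage estimator with $\nu$ pilot degrees of freedom has standardized error tail $(1+x/\nu)^{-\nu}$ in place of $e^{-x}$. At $x=2$ the difference is about $0.27/\nu$, so the pilot alone needs about $270{,}000$ observations. The formula in the abstract gives $51.0$ and $60.4$ observations in total. These two figures are leading terms only, since we do not evaluate the additive constant in our upper bound. They indicate how far apart a logarithmic and a linear dependence on $1/\varepsilon$ are.

\section{The Problem Formulation}\label{sec3}
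Let $X_1,X_2,\dots$ be independent copies of $\mu+\sigma Z$, where $\mu\in\R$ and $\sigma>0$ are unknown. We treat two models together:
\begin{itemize}
\item $p=1$: $Z$ is standard exponential, and $M_n=\min(X_1,\dots,X_n)$;
\item $p=2$: $Z$ is standard normal, and $M_n=(X_1+\dots+X_n)/n$.
\end{itemize}
When $\sigma$ is known, $M_n$ is sufficient and has the law of $\mu+\sigma Z/n^{1/p}$. Given a precision $d>0$, the \emph{benchmark} takes
\[
n^*=(d\sigma)^p
\]
observations and so observes $\mu+Z/d$. As usual, $n^*$ is treated as a real number.

A \emph{procedure} consists of a stopping time $N\ge1$, almost surely finite at every parameter value, and an estimator $\hat\mu$ based on $X_1,\dots,X_N$. Both may use independent randomization. The procedure is \emph{$\varepsilon$-accurate} if
\begin{equation}\label{acc}
\big|\Prob_{\mu,\sigma}\{d(\hat\mu-\mu)\in B\}-\Prob(Z\in B)\big|\le\varepsilon
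\quad\text{for all $\mu$, $\sigma$ and Borel sets $B$.}
\end{equation}
It is \emph{exact} if the law of $\hat\mu-\mu$ does not depend on $(\mu,\sigma)$.

These requirements cover all decision problems with bounded loss at once. Suppose that exact $\varepsilon$-accurate procedures are run independently on $k$ populations. Any test, confidence set, multiple comparison or selection rule based on the $k$ benchmark statistics can then be applied to the $k$ estimators. If the loss depends only on the decision and the locations and lies in $[0,1]$, the resulting risk is free of the scales and within $k\varepsilon$ of the benchmark risk.

The objective is to minimize $\sup_\mu\E_{\mu,\sigma}(N)$ subject to \eqref{acc}. The answer involves the logarithmic mean of $s$ and $s+y$,
\[
\M(s,y)=\frac{y}{\log(1+y/s)},\qquad \M(s,0)=s,\qquad s\le\M(s,y)\le s+\frac y2,
\]
and the two quantities
\[
L=\log\frac1\varepsilon,\qquad \ell=\log^+\frac{1}{\varepsilon(1+n^*)},
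\]
where $\log^+x=\max(\log x,0)$.

\section{A Four-Stage Sampling Strategy}\label{sec4}
Multiplying the data by $d$, we may take $d=1$. For $j\ge1$ define
\[
H_j=\begin{cases}(X_{j+1}-M_j)^++j(M_j-X_{j+1})^+,&p=1,\\[2pt]
\sqrt{j/(j+1)}\,(X_{j+1}-M_j),&p=2.\end{cases}
\]
For every $n$,
\begin{equation}\label{innov}
H_1,\dots,H_{n-1}\text{ and }n^{1/p}(M_n-\mu)\text{ are independent copies of }\sigma Z.
\end{equation}
For $p=2$ this is Helmert's transformation. For $p=1$ (Lombard and Swanepoel, 1978) it follows by induction from lack of memory. Indeed, the smaller of $M_j$ and $X_{j+1}$ is independent of their difference, and the gap is exponential with mean $\sigma$ or $\sigma/j$ according to which is smaller. Thus each new observation supplies an independent unbiased estimate $W_j=H_j^p$ of $n^*$.

Let $\bar W_\nu$ be an average of $\nu$ of the $W_j$, independent of $Z$. For $t>0$, let $g_{\nu,t}$ be the density of $Z(t\bar W_\nu/n^*)^{-1/p}$. This is the parameter-free error density of a two-stage estimator. Writing $\phi_v$ for the $N(0,v)$ density and $\phi=\phi_1$, we have
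\[
g_{\nu,t}(x)=t(1+tx/\nu)^{-\nu-1},\ x\ge0\quad(p=1),\qquad
g_{\nu,t}=\E\,\phi_{\nu/(t\chi^2_\nu)}\quad(p=2).
\]
Let $f_0$ be the density of $Z$. Our target error density is
\[
f_\eta=\frac{f_0+\eta w}{1+\eta},\qquad
w(x)=\frac{I(x\ge0)}{(1+x)^2}\quad(p=1),\qquad w(x)=\frac1{\pi(1+x^2)}\quad(p=2).
\]

Fix $0<\eta<1/2$ and $0<\gamma\le1/10$, and put $k_1=\lceil\gamma^{-2}\rceil$. Sampling proceeds as follows.
\begin{enumerate}
\item Take $k_1+2$ observations. Set $H_1$ aside, and let $\hat n_1$ be the average of $W_2,\dots,W_{k_1+1}$.
\item Take $k_2=k_1+\lceil\sqrt{\hat n_1}\rceil$ further observations, and let $\hat n_2$ be the average of the new $W_j$. Put $N_0=k_1+k_2+2$ and $s=\lceil(1-\gamma)\hat n_2\rceil$.
\item Draw $(\nu,t,a)$ from the distribution $\Gamma_s$ of Lemma \ref{lem1} below. Take $\nu$ further observations, let $\hat n_3$ be the average of the new $W_j$, and put $T=t\hat n_3$.
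\item Bring the sample size up to $N=\max(N_0+\nu,\lceil T\rceil)$.
\end{enumerate}
The estimator is
\begin{equation}\label{est}
\hat\mu=\begin{cases}M_N+a+\xi H_1/T,&p=1,\\ M_N+a+(1/T-1/N)^{1/2}H_1,&p=2,\end{cases}
\end{equation}
where $\xi$ is an auxiliary Bernoulli variable with success probability $1-T/N$. The term in $H_1$ makes the effective sample size exactly $T$.

\subsection{Why a Mixture of Two-Stage Rules?}
Stein's procedure is exact, but its pilot size must be chosen blindly. A small pilot gives a poor error law, and a large one is wasted when the scale is small. Mukhopadhyay and Duggan (1997) resolve this conflict by assuming a known lower bound on the scale. The three-stage approach of Holm (1995) and Takada (2006) instead chooses the pilot size from an earlier sample, and we borrow that device. On its own it destroys exactness, because the error density $g_{\nu,t}$ then has an index $\nu$ whose distribution depends on the scale.

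The new step is to write the \emph{same} density $f_\eta$ as a mixture of shifted two-stage densities in many ways, one for each guess $s$ of $n^*$. The guess then affects the cost of the procedure but has no effect on its error law. The heavy-tailed term $\eta w$ absorbs the polynomial tails of the $g_{\nu,t}$. The difficulty is to keep the mixing weights nonnegative while spending no more observations than the lower bound allows.

\subsection{Optimality Properties}
The first result supplies these mixtures. The quantity $\max(\nu,ts)$ is the nominal sample size when the guess $s$ is correct.

\begin{lemma}\label{lem1}
Let $p\in\{1,2\}$, $0<\gamma\le1/10$ and $0<\eta<1/2$. For an integer $s\ge1$ put $\ell_s=\log^+\{1/(\eta s)\}$. There is a distribution $\Gamma_s$ of triples $(\nu,t,a)$, with $\nu\ge s+\gamma^{-2}$ an integer, $t>0$ and $a\in\R$, such that $f_\eta=\int g_{\nu,t}(\cdot-a)\,d\Gamma_s$ and
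\begin{equation}\label{cost}
\int\max(\nu,ts)\,d\Gamma_s\le\M(s,p\ell_s)+C_0\gamma\ell_s+C(1+\eta s).
\end{equation}
Here $C_0$ is absolute and $C$ depends only on $\gamma$.
\end{lemma}

\begin{theorem}\label{thm1}
Let $p\in\{1,2\}$. For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. For all $0<\varepsilon<1/2$ and $d>0$, there is an exact, $\varepsilon$-accurate, randomized four-stage procedure with a continuous error law such that, for all $\mu$ and $\sigma$,
\[
\E_{\mu,\sigma}(N)\le\M(n^*,p\ell)+\gamma\ell+C_\gamma .
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let $p\in\{1,2\}$. Every $\varepsilon$-accurate procedure, exact or not and with any number of stages, satisfies
\[
\sup_\mu\E_{\mu,\sigma}(N)\ge\M(n^*,p\ell)-2\sqrt\ell
\]
at every $\sigma$ for which $\ell\ge1$.
\end{theorem}

\begin{corollary}\label{cor1}
Let $p\in\{1,2\}$ and $\varepsilon\to0$, and take infima over all $\varepsilon$-accurate procedures. Then
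\begin{enumerate}[(i)]
\item $\inf\sup_\mu\E_{\mu,\sigma}(N)=\M(n^*,p\ell)+o(L)$, uniformly over the scales with $\ell\ge1$;
\item $\inf\sup_{\mu,\sigma}\{\E_{\mu,\sigma}(N)-n^*\}=(p/2+o(1))L$, where the supremum is over all $\mu\in\R$ and $\sigma>0$.
\end{enumerate}
For each $\varepsilon$, a single exact four-stage procedure attains (ii), and (i) at all these scales simultaneously, up to the stated error terms.
\end{corollary}

\begin{remark}
By (ii), the best accuracy obtainable with at most $m$ extra observations on average is $e^{-(2+o(1))m}$ in the exponential model and $e^{-(1+o(1))m}$ in the normal model. At this order, exactness and the restriction to four sampling operations cost nothing. Letting $\varepsilon\to0$ in Theorem \ref{thm2} shows that perfect accuracy forces $\sup_\mu\E_{\mu,\sigma}(N)=\infty$ for every $\sigma$.
\end{remark}

\begin{remark}
Take $\varepsilon=d^{-p}$ and let $d\to\infty$. Then $\ell\le\log^+(\sigma^{-p})$, so $\E_{\mu,\sigma}(N)\le n^*+O(1)$ for each fixed $\sigma$. Hence an exact pivot within $O(1/n^*)$ of the known-scale law is compatible with a bounded excess sample size, and no lower bound on $\sigma$ needs to be known.
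\end{remark}

\section{Application to the Two-Sample Testing Problem}\label{sec5}
Consider two independent shifted exponential populations with parameters $\boldsymbol\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2)\in\R^2\times(0,\infty)^2$, and put $\Delta=\mu_1-\mu_2$. Fix $0<\alpha<1/2$. The benchmark test of $H_0:\Delta=\Delta_0$ takes $n_i^*=d\sigma_i$ observations from population $i$. It rejects when the difference of the sample minima exceeds $b=\Delta_0-d^{-1}\log(2\alpha)$. Its power is $\Lambda\{d(\Delta-b)\}$, where $\Lambda$ is the standard Laplace distribution function.

\begin{theorem}\label{thm3}
Let $L=\log(1/\varepsilon)\ge2$.
\begin{enumerate}[(i)]
\item For every $\gamma>0$ there is a randomized four-stage test whose power depends on $\boldsymbol\theta$ only through $\Delta$, equals $\alpha$ at $\Delta_0$, and is everywhere within $\varepsilon$ of $\Lambda\{d(\Delta-b)\}$. For all $\boldsymbol\theta$ and $i=1,2$,
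\[
\E_{\boldsymbol\theta}(N_i)\le\M(n_i^*,L)+\gamma L+C_{\alpha,\gamma},
\]
where the constant depends only on $\alpha$ and $\gamma$.
\item Suppose that a sequential test, with any adaptive allocation between the populations, has power within $\varepsilon$ of $\Lambda\{d(\Delta-b)\}$ for all $\boldsymbol\theta$. Then, for all $\sigma_1,\sigma_2$ and $i=1,2$,
\[
\sup_{\mu_1,\mu_2}\E_{\boldsymbol\theta}(N_i)\ge\Big(1-\frac{\log L+2}{L}\Big)\M(n_i^*,L).
\]
\end{enumerate}
Consequently, over the tests in (ii), the infimum of $\sup_{\boldsymbol\theta}\{\E_{\boldsymbol\theta}(N_i)-n_i^*\}$ is $(1/2+o(1))L$ as $\varepsilon\to0$.
\end{theorem}

\begin{remark}
Rajput and Joshi (2026) test against $\Delta=\Delta_0+\delta$ with the risk $A\,\Prob(\text{type II error})+\sum_ic_i\E(N_i)/\sigma_i$, and let $q=-\log(c_1+c_2)\to\infty$. Their benchmark has $d\sim q/\delta$, type II error $\beta^*=e^{-q}/(A\delta)$ and risk $R^*\sim qe^{-q}/\delta$. With $\varepsilon=\beta^*$, the test in (i) has exact level $\alpha$ and risk at most
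\[
\Big\{1+\Big(\frac12+\gamma\Big)\frac{\delta}{\min(\sigma_1,\sigma_2)}+o(1)\Big\}R^*.
\]
Their rule, with a fixed pilot size $m_0$, stops at the pilot in both populations with probability of order $q^{-2(m_0-1)}$. This event is independent of the two pilot minima, so on it the type II error probability stays bounded away from zero. The ratio of its risk to $R^*$ therefore tends to infinity. In particular, the risk efficiency stated in their Theorem 3(i) does not hold for a fixed pilot size.
\end{remark}

\section{Concluding Thoughts}\label{sec6}
In the shifted exponential and normal models, the known-scale experiment can be recovered with an error that is exponentially small in the number of extra observations. For $\ell\ge1$, the optimal expected sample size is the logarithmic mean of $n^*$ and $n^*+p\ell$, up to $o(L)$, and four sampling operations suffice.

The optimality concerns reproducing the benchmark. A test built for just one pair of hypotheses may be cheaper, since it need not match the rest of the power curve. Our procedure is randomized, and the constant $C_\gamma$ produced by the proof is large, so practical use would call for numerically optimized mixing distributions. The exact order of the remainder in Corollary \ref{cor1} remains open.

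\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.}, 30, 755--770.

Chow, Y. S., and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.}, 36, 457--462.

Dantzig, G. B. (1940). On the non-existence of tests of ``Student's'' hypothesis having power functions independent of $\sigma$. \emph{Ann. Math. Statist.}, 11, 186--192.

Degenne, R., and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Ghurye, S. G. (1958). Note on sufficient statistics and two-stage procedures. \emph{Ann. Math. Statist.}, 29, 155--166.

Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Ann. Statist.}, 9, 1229--1238.

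Holm, S. (1995). Confidence sets of fixed size with predetermined confidence level. \emph{Comm. Statist. Theory Methods}, 24, 1521--1536.

Hu, J. (2020). A double-sequential sampling scheme. \emph{Comm. Statist. Theory Methods}, 51, 6319--6333.

Keane, M. S., and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4, 213--219.

Le Cam, L. (1974). On the information contained in additional observations. \emph{Ann. Statist.}, 2, 630--649.

Lombard, F., and Swanepoel, J. W. H. (1978). On finite and infinite confidence sequences. \emph{South African Statist. J.}, 12, 1--24.

Mukhopadhyay, N., and de Silva, B. M. (2009). \emph{Sequential Methods and Their Applications}. CRC Press.

Mukhopadhyay, N., and Duggan, W. T. (1997). Can a two-stage procedure enjoy second-order properties? \emph{Sankhy\=a A}, 59, 435--448.

Rajput, A., and Joshi, N. (2026). A minimum-risk and cost-efficient two-sample sequential testing framework for the shifted exponential models with application to precipitation data. arXiv:2606.20069.

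Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{Ann. Math. Statist.}, 39, 1946--1952.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.}, 16, 243--258.

Stein, C., and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.}, 18, 427--433.

Takada, Y. (2006). Asymptotic second-order efficiency of three-stage procedure with a warranted confidence level. \emph{Metrika}, 63, 19--31.

Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.}, 5, 984--995.

Woodroofe, M. (1986). Asymptotic optimality in sequential interval estimation. \emph{Adv. Appl. Math.}, 7, 70--79.
\par\endgroup

\appendix
\section*{Appendix: Proofs}
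The letters $C_0,c_0$ denote positive absolute constants, and $C,c$ denote positive constants depending only on $\gamma$. Their values may change from line to line.

Put $\D(s,y)=\M(s,y)-s$. Since $\M(s,y)=\int_0^1s^{1-u}(s+y)^u\,du$, the function $\D$ is concave, satisfies $0\le\D\le y/2$, and vanishes on both axes. It is therefore nondecreasing and subadditive in each argument. Moreover,
\begin{equation}\label{Dprop}
\D(us,y)\le u\D(s,y)\quad(u\ge1),\qquad \D(s,y)=o(y)\quad(y\to\infty,\ s\text{ fixed}).
\end{equation}

By a \emph{mixture} we mean a function $\int g_{\nu,t}(\cdot-a)\,d\Gamma$ with $\Gamma$ a finite nonnegative measure. Its \emph{cost} is $\int\max(\nu,ts)\,d\Gamma$. For Lemma \ref{lem1} we represent $f_0+\eta w$ as a mixture and divide the measure by its mass $1+\eta$. In both models we put
\[
y=(1+5\gamma)\ell_s+C_1,
\]
where $C_1\ge\gamma^{-3}$ depends only on $\gamma$ and is chosen last. We use repeatedly that $e^{-\ell_s}/s\le\eta$, $\log(1/\eta)\le\ell_s+s$ and $\eta\ell_s\le1$.

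\subsection*{The exponential mixture}
We start with a positivity property of a familiar type for Volterra equations with log-convex kernels.

\begin{lemma}\label{volterra}
Let $G(x)=(1+x/s)^{-\nu-1}$ and $h(x)=(\nu+1)/(s+x)$ for $x\ge0$. Let $u\ge0$ be continuous and piecewise $C^1$ on $[0,x_0]$ or on $[0,\infty)$, with $u'+hu\ge0$. Then $u=u(0)G+k*G$ on that interval, for some locally bounded $k\ge0$.
\end{lemma}
\begin{proof}
The equation
\[
k(x)=u'(x)+h(x)u(x)+\int_0^x\{h(x-a)-h(x)\}G(x-a)k(a)\,da
\]
has a nonnegative forcing term and a bounded nonnegative kernel. Its Neumann series gives a locally bounded solution $k\ge0$. Since $G'=-hG$, the function $\tilde u=u(0)G+k*G$ satisfies $\tilde u'+h\tilde u=u'+hu$ almost everywhere, and $\tilde u(0)=u(0)$. Hence $\tilde u=u$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem1} for $p=1$}]
\emph{The main part.} Put
\[
x_0=5+2\log(1/\gamma),\qquad \nu=\lceil\M(s+x_0,y)+\gamma y\rceil,
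\]
and let $G=(s/\nu)g_{\nu,\nu/s}$ be as in Lemma \ref{volterra}. Since $\nu\ge s+x_0$, that lemma applies to $e^{-x}$ on $[0,x_0]$. It gives a measure $K\ge0$ on $[0,x_0]$ such that $\psi=K*G$ is continuous on $[0,\infty)$ and equals $e^{-x}$ on $[0,x_0]$.

For $z\ge0$ and $0\le a\le x_0$, the ratio $G(x_0+z-a)/G(x_0-a)$ equals $\{1+z/(s+x_0-a)\}^{-\nu-1}$. Hence
\begin{equation}\label{sandwich}
e^{-x_0}G(z)\le\psi(x_0+z)\le e^{-x_0}\tilde G(z),\qquad \tilde G(z)=\Big(1+\frac z{s+x_0}\Big)^{-\nu}.
\end{equation}
We claim that $\tilde G(z)\le e^{-z}+\eta w(z)$. For $z\le y$ we have $\nu\ge\M(s+x_0,z)$, so $\tilde G(z)\le e^{-z}$. For $z>y$, the inequalities $\nu\ge\gamma(s+x_0+y)$, $\nu\ge4$ and $y\ge4/\gamma$ give
\[
\tilde G(z)=\tilde G(y)\Big(1+\frac{z-y}{s+x_0+y}\Big)^{-\nu}
\le e^{-y}\Big(1+\frac{\gamma(z-y)}4\Big)^{-4}\le e^{-y}\Big(\frac{1+y}{1+z}\Big)^4.
\]
Also $\log\{e^z\tilde G(z)\}\le z^2/s$, because $\nu\ge s+x_0$. For large $C_1$ we have $(1+y)^4e^{-y}\le e^{-\ell_s}$, and so
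\[
\tilde G(z)-e^{-z}\le\tilde G(z)\log\{e^z\tilde G(z)\}\le\frac{(1+y)^4e^{-y}}s\,w(z)\le\eta w(z).
\]
This proves the claim. As $(1+x_0)^2e^{-x_0}\le1/3$, it follows that
\begin{equation}\label{psibound}
\psi(x)\le e^{-x}+\eta w(x)/3\qquad(x\ge0).
\end{equation}

\emph{The remainder.} Put $r(x)=e^{-x}+\eta w(x)-\psi(x)$. By \eqref{psibound}, $r\ge2\eta w/3$. By \eqref{sandwich} and $\int G=s/\nu$,
\begin{equation}\label{rmass}
\int r\le\eta+\gamma^2(\nu-s)/\nu.
\end{equation}
On $[0,x_0]$ we have $r=\eta w$, so $-r'/r=2/(1+x)$. On $(x_0,\infty)$ the function $P(x)=e^x\psi(x)$ is convex, so $P'(x)\le P(x+1)-P(x)$. Together with \eqref{psibound}, this gives
\[
\psi'(x)+2\psi(x)\le e\,\psi(x+1)\le e^{-x}+\eta w(x).
\]
Since $w'+2w\ge w$ for $x\ge1$, we obtain $-r'/r\le2$ everywhere.

For $x\ge x_1:=2(s+y)$ we have $(1+x)^3e^{-x}\le e^{-x/2}\le\eta$. If also $x>x_0$, then $\psi'\le0$ gives $r'\ge-3\eta w/(1+x)$. Thus $-r'/r\le9/\{2(1+x)\}$ for $x\ge x_1$. With $\nu_*=\lceil7(s+y)\rceil$, the two bounds imply
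\[
-r'(x)/r(x)\le(\nu_*+1)/(s+x)\qquad(x\ge0).
\]
By Lemma \ref{volterra}, $r$ is a mixture of shifts of $g_{\nu_*,\nu_*/s}$.

\emph{The cost.} Both $\nu$ and $\nu_*$ are at least $s+\gamma^{-2}$, and $\nu_*\le8(s+y)\le8\nu/\gamma$. By \eqref{rmass}, the mixture $(\psi+r)/(1+\eta)$ has cost at most
\[
\nu+8\gamma(\nu-s)+8\eta(s+y).
\]
Finally, subadditivity and \eqref{Dprop} give $\nu-s\le\D(s,\ell_s)+C_0\gamma\ell_s+C$. This proves \eqref{cost}.
\end{proof}

\subsection*{The normal mixture}
Here $w$ is the Cauchy density. For a function $u$, and a function or measure $K$, write
\[
\|u\|=\sup\frac{|u|}w,\qquad \|u\|_4=\max_{0\le j\le4}\|u^{(j)}\|,\qquad [K]=\int(1+|x|)^2\,|K|(dx),
\]
and let $S_hu(x)=u(x/h)/h$. Since $w(x-a)\le(1+|a|)^2w(x)$, convolution with $K$ multiplies either norm by at most $[K]$. For $h\le1$ we have $\|S_hu\|_4\le h^{-5}\|u\|_4$. Also $S_hg_{\nu,t}=g_{\nu,t/h^2}$.

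Let $\tau=t\chi^2_\nu/\nu$ with $1\le t\le4$ and $\nu\ge5$. We have $\|\phi_{1/\tau}\|_4\le C_0(\tau^{5/2}+\tau^{-1/2})$. For each $\zeta>0$, the Chernoff and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{chernoff}
\Prob(|\tau-t|>\zeta)+\E\big[\|\phi_{1/\tau}\|_4;\,|\tau-t|>\zeta\big]\le C_0e^{-c_\zeta\nu}
\end{equation}
for some $c_\zeta>0$.

The next two lemmas are wasteful by a constant factor and will be applied only to parts of small mass. They represent a function by correcting successive residuals, an idea familiar from exact simulation (Keane and O'Brien, 1994).

\begin{lemma}\label{cauchy}
If $\nu\ge5$ and $\|u-w\|_4\le1/4$, then $u$ is a mixture with this fixed $\nu$, with $t\ge1$ and $\int t\,d\Gamma\le C_0$.
\end{lemma}
\begin{proof}
Let $h$ be a small absolute constant. For $j\ge0$ put $k_j=S_{h^{j+1}}g_{\nu,1}$ and $Q_jf=f-k_j*f$. The density $g_{\nu,1}$ is symmetric with fourth moment at most $25$. By the convolution bound and Taylor's formula,
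\[
\|Q_jf\|\le C_0\|f\|,\qquad \|Q_jf\|\le C_0h^{2j+2}\|f''\|.
\]
Define $u_0=u-\sum_{j\ge1}h^{3j}k_j*w$ and $u_{j+1}=Q_j^2u_j$. For small $h$ we have $\|u_0-w\|_4\le1/2$. Since $Q_j$ commutes with differentiation, $\|u_j\|_4\le C_0^{j+1}$ and then $\|u_j\|\le C_0^{j+1}h^{4j}$, with $C_0$ independent of $h$.

Put $v_j=u_j+Q_ju_j$, so that $u_j-u_{j+1}=k_j*v_j$. Summing gives
\[
u=k_0*v_0+\sum_{j\ge1}k_j*(v_j+h^{3j}w).
\]
For small $h$ we have $0\le v_0\le2w$, and $|v_j|\le h^{3j}w$ for $j\ge1$. The display is therefore a mixture, with $\int t\,d\Gamma\le2\sum_{j\ge0}h^{3j}h^{-2j-2}<\infty$.
\end{proof}

\begin{lemma}\label{crude}
For $\nu\ge C_0$ we have $\phi=\psi_*+e_*$, where $\|e_*\|_4\le C_0e^{-c_0\nu}$ and $\psi_*$ is a mixture with this fixed $\nu$, with $t\ge1$ and $\int t\,d\Gamma\le C_0$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a small absolute constant. Put $t=1+\zeta$, $\tau=t\chi^2_\nu/\nu$ and $B=\{|\tau-t|\le\zeta\}$. On $B$ we have $\tau\ge1$, and hence
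\[
\phi_{1/\tau-1/4}\le\sqrt{3\tau/(4-\tau)}\,\phi_{3/4}\le(1+2\zeta)\phi_{3/4}.
\]
Thus $J=\phi_{3/4}-(1-2\zeta)\E[\phi_{1/\tau-1/4};B]$ satisfies $0\le J\le\phi_{3/4}$, and $\int J\le3\zeta$ for large $\nu$. By Cauchy--Schwarz, $[J]\le1/64$ if $\zeta$ is small.

The operator $Rf=J*S_{1/2}f$ then has norm at most $1/2$ for $\|\cdot\|_4$, and
\[
\phi=(1-2\zeta)\big\{g_{\nu,t}-\E[\phi_{1/\tau};B^c]\big\}+R\phi.
\]
Iterate this identity and take $\psi_*=(1-2\zeta)\sum_{j\ge0}R^jg_{\nu,t}$. The function $R^jg_{\nu,t}$ is a mixture of shifts of $g_{\nu,4^jt}$ of mass at most $64^{-j}$. The bound on $e_*$ follows from \eqref{chernoff}.
\end{proof}

The sharp constant rests on the following lemma. It imitates a small increase in variance by shifted normal densities of smaller variance, at almost no cost in precision.

\begin{lemma}\label{multi}
For every $\delta>0$ there is a finite measure $\Pi$ of mass $r>0$, with compact support in $\{(a,\varrho):a\in\R,\ 1<\varrho\le2\}$, such that $\int(\varrho-1)\,d\Pi\le\delta$ and
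\[
Q(z):=\int\frac{\phi_{1/\varrho}(z-a)}{\phi(z)}\,d\Pi\le r+\delta+\frac{z^2-1}2\qquad(z\in\R).
\]
\end{lemma}
\begin{proof}
Choose $k$ so that $\kappa=(k^2-1)/2\ge1/\delta$, and put $F(x)=e^{-x/2}\cosh(k\sqrt x)$ for $x\ge0$. The function $F(uz^2)\phi(z)$ equals
\[
m(u)=(1+u)^{-1/2}e^{k^2u/(2+2u)}
\]
times the average of the two normal densities with precision $1+u$ and means $\pm k\sqrt u/(1+u)$. So, for $\beta,H>0$, the function
\[
Q(z)=\beta\int_{e^{-H}}^1F(uz^2)\,u^{-2}\,du
\]
comes from a measure $\Pi$ with the required support.

Both $F(u)$ and $m(u)$ are $1+\kappa u+O(u^2)$ near zero, and $F$ is bounded. Hence $\{F(x)-1\}/x^2\le\kappa/x+B_k\min(1,x^{-2})$ for a constant $B_k$. It follows that
\[
Q(z)-Q(0)=\beta z^2\int_{z^2e^{-H}}^{z^2}\frac{F(x)-1}{x^2}\,dx\le\beta z^2(\kappa H+2B_k).
\]
Take $\beta=1/(2\kappa H+4B_k)$, so that $Q(z)\le Q(0)+z^2/2$. As $H\to\infty$,
\[
r-Q(0)=\beta\int_{e^{-H}}^1\frac{m(u)-1}{u^2}\,du\to\frac12,\qquad
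\int(\varrho-1)\,d\Pi=\beta\int_{e^{-H}}^1\frac{m(u)}u\,du\to\frac1{2\kappa}.
\]
A large $H$ therefore gives both inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem1} for $p=2$}]
Put
\[
\nu=\lceil\M(s,2y)+\gamma y\rceil,\quad m=\nu-s,\quad \vartheta=m/\nu,\quad \tau=\chi^2_\nu/s,\quad g=g_{\nu,\nu/s}=\E\phi_{1/\tau}.
\]
Then $\gamma y\le m\le2y$ and $\M(s,2y)\le\nu(1-\gamma\vartheta/2)$. Consequently
\begin{equation}\label{laplace}
\E e^{-\lambda\tau}=\exp\Big\{-\frac{\lambda\nu}{\M(s,2\lambda)}\Big\}\le\exp\Big\{-\frac\lambda{1-\gamma\vartheta/2}\Big\}\qquad(0\le\lambda\le y).
\end{equation}
We show that, for large $C_1$, there is a decomposition
\begin{equation}\label{decomp}
\phi=\psi+K*\phi_v+e_1,\qquad \int K\le4\gamma^2v\vartheta,\qquad \|e_1\|_4\le Ce^{-(1-3\gamma)y}/s.
\end{equation}
Here $c\le v<1$, $0\le K\le\phi_{1-v}$, and $\psi$ is a mixture with index $\nu$ and cost at most $\nu+\gamma m$. Until \eqref{decomp} is proved, $C$ and $c$ do not depend on $C_1$. The argument splits at a small threshold $\vartheta_0=\vartheta_0(\gamma)$, which is fixed in Case I.

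\medskip\noindent\textbf{Case I: $\vartheta\le\vartheta_0$.} Put $v=\gamma$, $\delta=\gamma^3$ and $\vartheta'=\vartheta/(1-v)$, and take $\Pi,r,Q$ from Lemma \ref{multi}. For $0<x<1/v$,
\[
\phi_{1/x}=\phi_v*S_{\sqrt{1-v}}\,\phi_{1/\rho(x)},\qquad\text{where }\rho(x)=\frac{(1-v)x}{1-vx}.
\]
Write $u=\rho^{-1}(\varrho)$, so that $1<u\le\varrho$ on the support of $\Pi$. With $\pi_0=1-\vartheta'(r+3\delta)$, define
\[
\psi=\pi_0g+\vartheta'\int g_{\nu,u\nu/s}\big(\cdot-\sqrt{1-v}\,a\big)\,d\Pi.
\]
For small $\vartheta_0$ this is a mixture of mass $1-3\delta\vartheta'$. Its cost is at most $\nu(1+\vartheta'\delta)\le\nu+\gamma m$.

Let $B=\{|\tau-1|\le\zeta\}$, and put
\[
q_0=\E[\phi_{1/\rho(\tau)};B],\qquad q_1=\int\E[\phi_{1/\rho(u\tau)}(\cdot-a);B]\,d\Pi,\qquad J=\phi-\pi_0q_0-\vartheta'q_1.
\]
On $\{\varrho>1\}$, the function $\phi_{1/\varrho}(\cdot-a)/\phi$ vanishes at infinity and depends continuously on $(a,\varrho)$ in the supremum norm. We can therefore fix $\zeta=\zeta(\gamma)\le1/2$ so small that $q_1/\phi\le Q+\delta$, and $1-\gamma\le\rho(\tau)\le2$ on $B$. We can also fix $z_0>1$ such that $Q(z)\le r$ for $|z|\ge z_0$.

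On $(0,1/(2v)]$ the function $\rho$ is convex and $\log\rho$ is concave. Both have derivative $1/(1-v)$ at $1$, and $\rho(1)=1$. Since $\phi_{1/\rho}(z)/\phi(z)=\sqrt\rho\,e^{-(\rho-1)z^2/2}$, we get
\begin{equation}\label{ratio}
\frac{q_0(z)}{\phi(z)}\le\E e^{-\lambda(\tau-1)}=e^\lambda\Big(1+\frac{2\lambda}s\Big)^{-\nu/2},\qquad \lambda=\frac{z^2-1}{2(1-v)}.
\end{equation}
For $|z|\le z_0$, the right side is $1-\vartheta'(z^2-1)/2+O(\vartheta^2+\vartheta/m)$. Lemma \ref{multi} then gives
\[
J(z)/\phi(z)\ge\delta\vartheta'-C(\vartheta^2+\vartheta/m)\ge0,
\]
provided that $\vartheta_0$ is small and $C_1$ is large.

For $|z|>z_0$ we have $\vartheta'q_1\le(1-\pi_0)\phi$, so $J^-\le(q_0-\phi)^+$. This vanishes when $\lambda\le y$, by \eqref{laplace} and \eqref{ratio}. When $\lambda>y$, we have $z^2>2(1-\gamma)y$, and \eqref{ratio} gives $\log(q_0/\phi)\le\lambda^2/s$. In that range,
\[
(q_0-\phi)^+\le q_0\lambda^2/s\le Cz^4e^{-(1-\gamma)z^2/2}/s.
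\]
Integrating yields
\begin{equation}\label{Jminus}
[J^-]\le Ce^{-(1-3\gamma)y}/s.
\end{equation}

Let $\psi_1$ be the part of $\psi$ that arises from $B^c$. Then $\phi=\psi+\phi_v*S_{\sqrt{1-v}}J-\psi_1$. For small $\vartheta_0$ we have $|\E\tau-1|\le\zeta/2$. Since $\nu\ge\gamma y/\vartheta_0$, a further reduction of $\vartheta_0$ and \eqref{chernoff} give
\[
\Prob(B^c)+\|\psi_1\|_4\le Ce^{-c\nu}\le Ce^{-y}/s.
\]
Take $K=S_{\sqrt{1-v}}J^+$. The bound on $e_1$ follows from the last two displays. Moreover,
\[
\int K\le3\delta\vartheta'+\Prob(B^c)+\int J^-\le4\delta\vartheta
\]
for large $C_1$, because $\vartheta\ge1/(2s)$. This proves \eqref{decomp} in Case I.

\medskip\noindent\textbf{Case II: $\vartheta>\vartheta_0$.} Put $v=\gamma\vartheta_0/6$ and $\delta=\gamma^2v\vartheta_0$. Choose $x_0$ with $\Prob(|Z|>x_0)\le\delta$, and let $K_0$ be $\phi_{\vartheta-v}$ restricted to $[-x_0,x_0]$. Define
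\[
q_0=(1-\delta)K_0*g,\qquad \psi=q_0*\phi_v,\qquad J=\phi_{1-v}-q_0.
\]
Then $\phi=\psi+J*\phi_v$ and $\int J\le2\delta$, and $\psi$ is a mixture of cost at most $\nu$.

Suppose that $x_0+1\le|x|\le\sqrt{2y}$. Using $\sqrt\tau e^{-v\tau/2}\le C$ and \eqref{laplace},
\[
q_0(x)\le g(|x|-x_0)\le C\,\E e^{-(1-v)\tau(|x|-x_0)^2/2}\le C\exp\Big\{-\frac{(1-v)(|x|-x_0)^2}{2(1-3v)}\Big\}.
\]
Since $(1-v)^2>1-3v$, this is at most $\phi_{1-v}(x)$ once $|x|$ exceeds a constant $x_1=x_1(\gamma)\ge x_0+1$.

For $|x|\le x_1$, use $K_0*g\le\E\phi_{\vartheta-v+1/\tau}$ and $1/\tau=(1-\vartheta)\nu/\chi^2_\nu$. As $\nu\to\infty$, the expectation converges to $\phi_{1-v}$, uniformly in $|x|\le x_1$ and $\vartheta\in(\vartheta_0,1)$. Hence, for large $C_1$, we have $J\ge0$ on $\{x^2\le2y\}$.

Let $Y$ have density $g$. By \eqref{laplace}, $\Prob(|Y|>x)\le\E e^{-\tau x^2/2}\le e^{-x^2/2}$ for $0\le x\le\sqrt{2y}$. Also $\E|Y|^{2/\gamma}\le C$, since $\nu\ge\gamma^{-2}$. H\"older's inequality gives
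\[
[J^-]\le\E\big[(1+x_0+|Y|)^2;\ |Y|>\sqrt{2y}-x_0\big]\le Ce^{-(1-2\gamma)y}.
\]
As $s\le2y/\vartheta_0$, the bound \eqref{Jminus} holds again. Taking $K=J^+$ proves \eqref{decomp} in Case II.

\medskip\noindent\textbf{Completion.} Apply Lemma \ref{crude} with index $\nu_*=\lceil C_0(s+y)\rceil$, where $C_0\ge1$ is large enough that $\|e_*\|_4\le e^{-s-y}$. Since $\phi_v=S_{\sqrt v}\phi$, we have
\[
\phi+\eta w=\psi+K*S_{\sqrt v}\psi_*+\eta u_*,\qquad u_*=w+\eta^{-1}\big(e_1+K*S_{\sqrt v}e_*\big).
\]
Because $(1-3\gamma)(1+5\gamma)\ge1$, we have $\|u_*-w\|_4\le Ce^{-C_1/2}$, with $C$ independent of $C_1$. Now fix $C_1$ so large that this is at most $1/4$ and all earlier requirements hold. Lemma \ref{cauchy} represents $u_*$ with index $\nu_*$.

All three terms are thus mixtures with indices at least $s+\gamma^{-2}$. Since $s\le\nu_*\le C_0\nu/\gamma$, their total cost is at most
\[
\nu+\gamma m+\frac{C_0\nu_*}v\int K+C_0\eta\nu_*\le\nu+C_0\gamma m+C(1+\eta s).
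\]
Finally, $\nu\le\M(s,2\ell_s)+C_0\gamma\ell_s+C$ and $m\le2y$. This proves \eqref{cost}.
\end{proof}

\subsection*{The main results}
\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
We may assume that $\gamma\le1/10$. We first analyze the procedure of Section \ref{sec4} with $d=1$. Write $n=n^*$ and $\ell_0=\log^+[1/\{\eta(1+n)\}]$.

\emph{The error law.} The event $\{N=j\}$, and the values of $T$ and $a$ on it, are determined by $H_2,\dots,H_{j-1}$ and the randomization. By \eqref{innov}, $H_1$ and $N^{1/p}(M_N-\mu)$ are therefore independent copies of $\sigma Z$, independent of $(N,T,a)$.

Given $(N,T,a)$, the error of \eqref{est} has the law of $a+\sigma Z/T^{1/p}$. For $p=2$ the variances add. For $p=1$ this is the Laplace transform identity
\[
\frac1{1+u/N}\Big\{\frac TN+\frac{1-T/N}{1+u/T}\Big\}=\frac1{1+u/T}.
\]
The third stage uses new variables $W_j$. So, given the first two stages and $(\nu,t,a)$, the error has density $g_{\nu,t}(\cdot-a)$. By Lemma \ref{lem1}, its density given the first two stages is $f_\eta$, whatever the value of $s$.

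\emph{The sample size.} Put $m=\max(\nu,ts)-s\ge0$. Then
\begin{equation}\label{Nbound}
N\le1+\hat n_3+(N_0+s-\hat n_3)^++m\max(1,\hat n_3/s),
\end{equation}
and $\E\hat n_3=n$. Given the earlier stages and its block size, each $\hat n_i/n$ is a gamma variable with mean one and shape at least $\gamma^{-2}/2$. Next,
\[
N_0+s-\hat n_3\le C+\Big(\sqrt{\hat n_1}-\frac{\gamma n}3\Big)+\Big(|\hat n_2-n|-\frac{\gamma n}3\Big)+\Big(|\hat n_3-n|-\frac{\gamma n}3\Big).
\]
Apply $(x-z)^+\le x^j/z^{j-1}$ to the three brackets, with $j=2,4,2$. Since $k_2^2\ge\hat n_1$ and $\nu\ge(1-\gamma)\hat n_2$,
\[
\E(N_0+s-\hat n_3)^+\le C\big\{1+n\E k_2^{-2}+n\E\nu^{-1}\big\}\le C\big\{1+\E(n/\hat n_1)+\E(n/\hat n_2)\big\}\le C.
\]

For the last term of \eqref{Nbound}, put $R=(1-\gamma)^{-1}\max(\hat n_2/n,\,n/\hat n_2)$. The gamma moments give $\E R^2\le1+C_0\gamma$. We have $n/s\le R$, $s\le R(1+n)$ and $\ell_s\le\ell_0+R$. Given the first two stages and $(\nu,t,a)$, the mean of $\max(1,\hat n_3/s)$ is at most $(1+2\gamma)R$, because $\nu\ge\gamma^{-2}$. Given the first two stages, \eqref{cost} and \eqref{Dprop} bound the mean of $m$ by
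\[
R\big\{\D(1+n,p\ell_0)+C_0\gamma\ell_0+C(1+\eta n)\big\}.
\]
Also $\D(1+n,p\ell_0)\le\D(n,p\ell_0)+\gamma\ell_0+C$ and $\D(n,p\ell_0)\le\ell_0$. Altogether, for a constant $C_2=C_2(\gamma)$,
\begin{equation}\label{almost}
\E N\le(1+C_2\eta)n+\D(n,p\ell_0)+C_0\gamma\ell_0+C.
\end{equation}

\emph{Calibration.} Given $\varepsilon$ and $d$, run the procedure with $\eta=\varepsilon/(1+C_2)$ and with precision $d/h$, where $h=(1+C_2\eta)^{1/p}$. Then $d(\hat\mu-\mu)$ has the parameter-free density $S_hf_\eta$.

The total variation distance from $f_\eta$ to $f_0$ is at most $\eta$. The distance from $S_hf_0$ to $f_0$ is at most $h-1\le C_2\eta$, because $S_hf_0\ge f_0/h$. So the procedure is $\varepsilon$-accurate. In \eqref{almost} we now have $n=n^*/(1+C_2\eta)$ and $\ell_0\le\ell+C$. Hence $\E N\le\M(n^*,p\ell)+C_0\gamma\ell+C$, and replacing $\gamma$ by $\gamma/C_0$ completes the proof.
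\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
We combine the diffuse-prior argument of Stein and Wald (1947) with a change of scale. Take $d=1$ and $n=n^*$, and assume that $\bar N=\sup_\mu\E_{\mu,\sigma}(N)$ is finite.

Let $I=[0,\ell]$ if $p=1$ and $I=[-\sqrt{2\ell},\sqrt{2\ell}]$ if $p=2$. Put $\Psi(u)=\Prob(Zu^{-1/p}\notin I)$. Then
\[
\Psi(u)=e^{-\ell u}\quad(p=1),\qquad \Psi(u)=\frac2\pi\int_0^{\pi/2}e^{-\ell u/\sin^2x}\,dx\quad(p=2),
\]
the second formula coming from polar coordinates. In both cases $\Psi$ is log-convex, and $y=-p\Psi'(1)/\Psi(1)$ is at least $p\ell$. Hence
\begin{equation}\label{tangent}
\Psi(u)\ge\Psi(1)e^{-y(u-1)/p}.
\end{equation}

Put $n'=n+y$ and $\sigma'=(n')^{1/p}$. For $0<h<1/n'$, give $\mu$ the prior density $(h/2)e^{-h|\mu|}$ if $p=1$, and the prior $N(0,1/h)$ if $p=2$. Let $P$ and $P'$ be the joint laws of $\mu$, the randomization and the stopped sample at the scales $\sigma$ and $\sigma'$.

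Consider the posterior under $P'$. If $p=2$, it is normal with precision $N/n'+h$. If $p=1$, the posterior density of $M_N-\mu$ is decreasing on $(0,\infty)$, with logarithmic derivative at least $-(N/n'+h)$. In both cases, every interval of the same length as $I$ misses $\mu$ with posterior probability at least $\Psi(N/n'+h)$. By \eqref{acc} and \eqref{tangent},
\begin{equation}\label{post}
\Psi(1)+\varepsilon\ge P'(\hat\mu-\mu\notin I)\ge\Psi(1)\,e^{y(1-h)/p}\,\E_{P'}e^{-yN/(pn')}.
\end{equation}

By Wald's identity, $\mathrm{KL}(P\|P')=\E_P(N)\{\log(n'/n)+n/n'-1\}/p$. Jensen's inequality now gives
\[
\log\E_{P'}e^{-yN/(pn')}\ge-\frac{y\,\E_P(N)}{pn'}-\mathrm{KL}(P\|P')\ge-\frac{\bar N}p\log\Big(1+\frac yn\Big).
\]
Insert this in \eqref{post}, let $h\to0$, and use $\log(1+x)\le x$. The result is
\[
\bar N\ge\M(n,y)\Big(1-\frac\varepsilon{|\Psi'(1)|}\Big).
\]
We may replace $y$ by $p\ell$ here. If the bracket is nonnegative this follows from monotonicity, and otherwise the bound is trivial.

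Finally, $|\Psi'(1)|$ equals $\ell e^{-\ell}$ for $p=1$ and $\sqrt{\ell/\pi}\,e^{-\ell}$ for $p=2$. For $\ell\ge1$ we have $\varepsilon e^\ell=1/(1+n)$ and $\M(n,p\ell)\le n+\ell\le\ell(1+n)$. Hence $\M(n,p\ell)\,\varepsilon/|\Psi'(1)|\le\sqrt{\pi\ell}\le2\sqrt\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
In Theorem \ref{thm1}, let $\gamma=\gamma(\varepsilon)$ tend to zero so slowly that $C_\gamma=o(L)$. Since $\ell\le L$, Theorems \ref{thm1} and \ref{thm2} give (i). The upper bound in (ii) follows from $\D(n^*,p\ell)\le pL/2$. For the lower bound, apply Theorem \ref{thm2} at $n^*=L^2$. There $\ell\sim L$ and $\D(n^*,p\ell)=p\ell/2+O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
(i) Apply Theorem \ref{thm1} to each population independently, with accuracy $\varepsilon'=\alpha\varepsilon/4$. The variable $d(\hat\mu_1-\hat\mu_2-\Delta)$ has a continuous parameter-free law within $2\varepsilon'$ of the standard Laplace law. Let $z'$ be an upper $\alpha$-quantile of this law, and reject when $d(\hat\mu_1-\hat\mu_2-\Delta_0)>z'$. The level is exactly $\alpha$, and the power depends only on $\Delta$.

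Put $z=-\log(2\alpha)$. Then $|\Lambda(z')-\Lambda(z)|\le2\varepsilon'$. Between $z$ and $z'$, the density $\Lambda'=\min(\Lambda,1-\Lambda)$ is at least $\alpha/2$, so $|z-z'|\le4\varepsilon'/\alpha$. As $\Lambda'\le1/2$, the two power curves differ by at most $2\varepsilon'+2\varepsilon'/\alpha\le\varepsilon$. The bound on $\E_{\boldsymbol\theta}(N_i)$ follows from $\log(1/\varepsilon')=L+\log(4/\alpha)$.

(ii) Take $i=1$. Choose locations with $d(\Delta-b)=\log L$, and assume that $\E_{\boldsymbol\theta}(N_1)$ is finite. Obtain $\boldsymbol\theta'$ by replacing $(\mu_1,\sigma_1)$ with $(\mu_1-L/d,\ \sigma_1+L/d)$. The powers $\pi_1$ at $\boldsymbol\theta$ and $\pi_2$ at $\boldsymbol\theta'$ satisfy
\[
\pi_1\ge1-\frac1{2L}-\varepsilon\ge1-\frac1L,\qquad \pi_2\le\frac{L\varepsilon}2+\varepsilon\le L\varepsilon.
\]
Each observation from the first population has Kullback--Leibler divergence $\log(1+L/n_1^*)$, and the second population is unchanged. Wald's identity and the data-processing inequality give
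\[
\E_{\boldsymbol\theta}(N_1)\log\Big(1+\frac L{n_1^*}\Big)\ge\pi_1\log\frac1{\pi_2}-\log2\ge L-\log L-2.
\]
This is the stated bound. For $i=2$, start from $d(\Delta-b)=-\log L$, change the second population in the same way, and use the acceptance probabilities.

For the last assertion, take $n_i^*=L^{3/2}$ in (ii). This gives an excess of at least $L/2-O(\sqrt L\log L)$. Part (i) gives an excess of at most $(1/2+\gamma)L+C_{\alpha,\gamma}$, for every $\gamma>0$.
\end{proof}
\end{document}
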